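# Policy Optimization via Coupled Adv2: Optimal Regret from Advantage Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial Markov decision processes [MDPs] with $H$ stages, $S$ states, $A$ actions and unknown transition kernels, when an oracle reveals the value functions of each policy played. In this setting, Jonckheere, Mignacco and Stoltz turn an adversarial regret bound $B_{T,A}$ into a bound $H(H+1)B_{T,A}$ over $T$ episodes. By coupling the learners across stages, we obtain $H\,B_{T,SA}$, plus a term that is polynomial in $H,S,A$ and polylogarithmic in $T$. With entropic regularization, the leading term is $H\sqrt{T\ln(SA)/2}$. It replaces the order $H^2\sqrt{T\ln A}$ of their theorem, and the order $H^{3/2}\sqrt{T\ln A}$ recently reached by policy optimization with known kernels. Its constant is asymptotically sharp. Two extensions follow. First, in every fixed MDP, the oracle suffices to match, up to $o(\sqrt T)$, the minimax regret of a learner who knows the kernels and observes all rewards. Second, when transitions are sparse, the oracle alone yields a leading term linear in $H$, and the whole bound depends only logarithmically on $S$ and $A$.

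## 1 Introduction

In this article, we ask how small the regret can be in an episodic adversarial Markov decision process [MDP] when the transition kernels are unknown but an oracle reveals the value functions of each policy played. This is the setting of Theorem 1 of Jonckheere et al. (2025). Their strategy, Adv2, runs one adversarial learner per stage and state on the advantage functions. If these learners guarantee a regret $B_{T,A}$ for $A$ options and rewards in $[0,1]$, then the regret in the MDP satisfies
$$R_T\le H(H+1)\,B_{T,A}. \tag{1}$$
At best, this bound is of order $H^2\sqrt{T\ln A}$. One factor $H$ counts the stages, and the other is the range of the advantages. We remove the second factor from the leading term and show that what remains is optimal.

### 1.1 Brief literature review

All bounds below are translated into our notation, where $S$ is the number of states per stage.

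**State-by-state learning.** Running one learner per state goes back to Even-Dar et al. (2009). The bound (1) generalizes an argument of Shani et al. (2020), and is a building block in Tiapkin et al. (2025). Schlisselberg et al. (2026) lower the rate to $O(H^{3/2}\sqrt{T\ln A})$ with a variance bonus, which they compute from the kernels. For bandit feedback, Li and Tsuchiya (2026a) improve the horizon dependence through regularized $Q$-functions.

**Occupancy measures.** With known kernels and observed reward functions, Zimin and Neu (2013) obtain $O(H\sqrt{T\ln(SA)})$. Schlisselberg et al. (2026) show that the minimax order is then $H\sqrt{T\min\{\ln(SA),H\ln A\}}$. With unknown kernels and no oracle, a regret of order $H^{3/2}\sqrt{SAT}$ is unavoidable (Domingues et al., 2021). Li and Tsuchiya (2026b) and Zhang (2026) attain it up to logarithmic factors and lower-order terms. We know of no earlier bound with leading term $\widetilde O(H\sqrt T)$ when the oracle replaces knowledge of the kernels.

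**Closest techniques.** Rosenberg and Mansour (2019) optimize over a relaxation of the set of occupancy measures. Jin et al. (2023) use sub-stochastic lower confidence kernels. Closest to our approach, Zhang (2026) feeds estimated advantages, built from such kernels, to mirror descent over occupancy measures. Li and Tsuchiya (2026b) use temporal-difference corrections to the same end, and put barriers on the slacks of their constraints. Both works thereby reduce the cost of transition errors, and both have leading terms containing $\sqrt{SA}$. What we add is an exact split of the advantage into the true reward and a term carried by the unexplained probability mass, together with a regularizer for this mass whose total cost is polylogarithmic in $T$.

### 1.2 Contributions and outline of this article

Section 2 describes the setting. Let $\Gamma\le S$ be the largest number of possible successors of a state–action pair. Section 3 proves our core result: with high probability, for all $T$,
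$$R_T\le H\,B_{T,SA}+\widetilde O\bigl(H^3\sqrt{SA\Gamma}\bigr),$$
where $B_{T,SA}$ is the bound of a follow-the-regularized-leader [FTRL] strategy on $SA$ options. Unlike Adv2, our strategy solves a convex program at each episode.

**The special case of exponential weights.** Section 4 derives the leading term $H\sqrt{T\ln(SA)/2}$ and shows that its constant cannot be lowered.

**Extension 1: optimality in every MDP.** Section 5 gives a black-box reduction to the case of known kernels. It follows that, in each fixed MDP, the oracle is worth as much at the scale $\sqrt T$ as knowing the kernels and observing all rewards.

**Extension 2: value functions only.** Section 6 gives a deterministic strategy that ignores the trajectories and has regret $\widetilde O(H\sqrt{\Gamma T}+H^2\Gamma)$.

Section 7 states what remains open.

## 2 Setting and aims

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathcal P(E)$ for the set of distributions over a finite set $E$. Inner products $\langle\cdot,\cdot\rangle$ sum over all coordinates. Inequalities and operations on vectors are understood coordinatewise.

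**Setting.** The state space $\mathcal S$ has $S$ elements, the action space $\mathcal A$ has $A\ge2$ elements, and episodes have $H\ge2$ stages. The kernels $P=(P_h)_{h\in[H-1]}$, with $P_h:\mathcal S\times\mathcal A\to\mathcal P(\mathcal S)$, are fixed and unknown. A policy is a family $\pi=(\pi_h)_{h\in[H]}$ with $\pi_h:\mathcal S\to\mathcal P(\mathcal A)$.

Before episode $t$, the learner picks a policy $\pi_t$ and the opponent picks mean rewards $r_t\in[0,1]^{[H]\times\mathcal S\times\mathcal A}$. Both choices may depend on the past. The learner follows $\pi_t$ from a fixed state $s_1$ and observes the trajectory $(s_{t,h},a_{t,h})_{h\in[H]}$. The value functions of $\pi_t$ are given by $V_{t,H+1}=0$ and
$$Q_{t,h}=r_{t,h}+P_hV_{t,h+1},\qquad V_{t,h}(s)=\sum_a\pi_{t,h}(a|s)\,Q_{t,h}(s,a),\qquad A_{t,h}(s,a)=Q_{t,h}(s,a)-V_{t,h}(s),$$
where $P_hV(s,a)=\sum_{s'}P_h(s'|s,a)V(s')$ and $Q_{t,H}=r_{t,H}$. We write $A_t=(A_{t,h})_{h\in[H]}$.

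**Oracle 1** (Jonckheere et al., 2025)**.** *Once episode $t$ is over, the learner is given $Q_{t,h}$, $V_{t,h}$ and $A_{t,h}$ for all $h\in[H]$.*

### 2.1 Aim

Let $\mu^\pi_h(s,a)$ be the probability that $\pi$ visits $(s,a)$ at stage $h$. The occupancy measures $\mu^\pi=(\mu_h^\pi)_{h\in[H]}$ form a polytope $\mathcal M(P)$. The value of $\pi$ in episode $t$ is $\langle\mu^\pi,r_t\rangle$, and the regret is
$$R_T=\max_\pi\sum_{t=1}^T\langle\mu^\pi-\mu^{\pi_t},r_t\rangle .$$

### 2.2 Additional notation and two identities

For a nonnegative vector $x$ indexed by $[H]\times\mathcal S\times\mathcal A$, let $x_h(s)=\sum_ax_h(s,a)$. The policy *induced* by $x$ plays $a$ with probability $x_h(s,a)/x_h(s)$, and plays uniformly when $x_h(s)=0$. Let
$$\mathcal X=\bigl\{x\in\mathcal P(\mathcal S\times\mathcal A)^H:\ x_1(s_1)=1\bigr\}.$$
For $x\in\mathcal X$, regrouping terms gives
$$\langle x,A_t\rangle+V_{t,1}(s_1)=\sum_{h=1}^H\langle x_h,Q_{t,h}\rangle-\sum_{h=1}^{H-1}\sum_{s'}x_{h+1}(s')V_{t,h+1}(s'). \tag{2}$$
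For $x=\mu^\pi$, the right-hand side equals $\langle\mu^\pi,r_t\rangle$. This proves the first identity below, which is the performance difference lemma of Kakade and Langford (2002). The second holds because advantages have mean zero under $\pi_t$ in every state:
$$\langle\mu^\pi-\mu^{\pi_t},r_t\rangle=\langle\mu^\pi,A_t\rangle,\qquad\text{and}\qquad\langle x,A_t\rangle=0\ \text{ whenever $x\ge 0$ induces $\pi_t$.} \tag{3}$$
In the second identity, $x$ need not be an occupancy measure.

## 3 Methodology and core result: coupled learning on advantage functions

**Contributions of this section.** *We run one learner per stage, over state–action pairs, and tie consecutive stages together through the part of the kernels that is already certified. Along this part, the value functions cancel, so that the learners face rewards of range $1$. Only the remaining mass is exposed to rewards of range $H$.*

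### 3.1 Reminder on regularized leaders

For a concave function $f$ on a convex set, define
$$D_f(w',w)=f(w)-f(w')+\lim_{\theta\downarrow0}\frac{f(w+\theta(w'-w))-f(w)}{\theta}\ \in[0,+\infty].$$
This divergence is additive in $f$ and vanishes for linear $f$. For a linear map $u$, we have $D_{f\circ u}(x',x)=D_f(u(x'),u(x))$. If $w$ maximizes $f$, then the limit is nonpositive, so that
$$f(w')\le f(w)-D_f(w',w)\qquad\text{for all }w'. \tag{4}$$
For nonnegative vectors, we write $\mathrm{KL}(u',u)=\sum_i\bigl(u_i'\ln(u_i'/u_i)-u_i'+u_i\bigr)$.

**Definition 1** (certified regret bound)**.** *A sequence $0=\psi_0\le\psi_1\le\psi_2\le\dots$ of continuous concave functions on $\mathcal P([K])$ certifies the bounds $B_{T,K}$ if there are numbers $\varepsilon_t$ such that*
$$\langle w'-w,g\rangle\le D_{\psi_t}(w',w)+\varepsilon_t\qquad\text{for all }t\ge1,\ \ w,w'\in\mathcal P([K]),\ \ g\in[0,1]^K, \tag{5}$$
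*and $\sum_{t=1}^T\bigl(\varepsilon_t+\max(\psi_t-\psi_{t-1})\bigr)\le B_{T,K}$ for all $T\ge1$.*

These are the usual conditions under which FTRL with regularizers $\psi_t$ has regret at most $B_{T,K}$ for rewards in $[0,1]$. The normalization is thus the same as in (1).

**Example 1** (exponential weights)**.** Let $\psi_t(w)=-\alpha_t\sum_kw_k\ln w_k$, with $\alpha_t>0$ nondecreasing. Then $D_{\psi_t}=\alpha_t\mathrm{KL}$. The Gibbs variational formula and Hoeffding's lemma (see Cesa-Bianchi and Lugosi, 2006) give (5) with $\varepsilon_t=1/(8\alpha_t)$. Hence we may take
$$B_{T,K}=\alpha_T\ln K+\sum_{t=1}^T\frac1{8\alpha_t}.$$
This is at most $\sqrt{T\ln K}$ for $\alpha_t=\sqrt{t/(4\ln K)}$. If $T$ is known, the constant choice $\alpha_t=\sqrt{T/(8\ln K)}$ gives $\sqrt{T\ln(K)/2}$.

### 3.2 Policy optimization via coupled learning on advantage functions

**Sub-kernels and leaks.** A *sub-kernel* is a family $L$ of nonnegative numbers $L_h(s'|s,a)$, for $h\in[H-1]$, whose *deficits*
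$$d^L_h(s,a)=1-\sum_{s'}L_h(s'|s,a)$$
are nonnegative. For $x\in\mathcal X$ and $h\in[H-1]$, set
$$y_h(s,a)=x_h(s,a)\,d_h^L(s,a),\qquad z_h(s')=x_{h+1}(s')-\sum_{s,a}x_h(s,a)L_h(s'|s,a).$$
Thus $y_h$ is the mass that leaves stage $h$ for an unknown destination, and $z_h$ is the mass that reaches stage $h+1$ from an unknown origin. Both sum to $\langle x_h,d_h^L\rangle$.

We collect all these numbers in a *leak vector* $u^L(x)$. It is linear in $x$ and has $N=(H-1)(SA+S)$ coordinates. Let
$$\mathcal X(L)=\{x\in\mathcal X:\ u^L(x)\ge0\},\qquad m^L(x)=\sum_{h=1}^{H-1}\langle x_h,d^L_h\rangle .$$
The following facts are immediate from the definitions.

- **(a)** If $x\in\mathcal X(L)$, then $u^L(x)\in[0,1]^N$ and $\|u^L(x)\|_1=2m^L(x)\le2H$.
- **(b)** If $L\le L'$, then $u^{L'}\le u^L$ on $\mathcal X$, and hence $\mathcal X(L')\subseteq\mathcal X(L)$.
- **(c)** The set $\mathcal X(L)$ is a polytope containing $\mathcal M(P')$ for all transition kernels $P'\ge L$. In particular, it is not empty.

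We regularize leak vectors with
$$\Lambda(u)=\sum_{i=1}^Nu_i(1-\ln u_i).$$
On $[0,1]^N$, this function is concave, nonnegative and nondecreasing in each coordinate, and $D_\Lambda=\mathrm{KL}$.

> **Box A: Coupled Adv2**
>
> **Parameters:** regularizers $(\psi_t)$ on $\mathcal P(\mathcal S\times\mathcal A)$ and a level $\delta\in(0,1)$.
>
> **Initialization:** $L_1=0$. Let $\beta_t=H\sqrt t$ and $\ell_n=\ln(8HS^2An^2/\delta)$.
>
> **For episodes** $t=1,2,\dots$:
>
> 1. Pick a maximizer $x_t$ over $\mathcal X(L_t)$ of
> $$F_t(x)=\sum_{\tau=1}^{t-1}\langle x,A_\tau\rangle+\sum_{h=1}^H\psi_t(x_h)+\beta_t\,\Lambda\bigl(u^{L_t}(x)\bigr).$$
> 2. Play the policy $\pi_t$ induced by $x_t$, and get $A_t$ from the oracle.
> 3. Set $L_{t+1}=L_t$. For each triple $(h,s,a)$ just visited, with $h<H$, let $n$ be its number of visits so far and $\widehat p$ the empirical distribution of its successors. Replace the row $L_{t+1,h}(\cdot|s,a)$ by
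> $$\max\Bigl\{L_{t,h}(\cdot|s,a),\ \bigl(\sqrt{\widehat p}-\sqrt{\ell_n/n}\bigr)_+^2\Bigr\},$$
> provided that the new row sums to at most $1$.

The strategy does not need to know $\Gamma$. By construction, $L_t\le L_{t+1}$.

**Theorem 1.** *If $(\psi_t)$ certifies the bounds $B_{T,SA}$, then, with probability at least $1-\delta$, Coupled Adv2 satisfies*
$$\forall T\ge1,\qquad R_T\le H\,B_{T,SA}+\min\Bigl\{17H^3\sqrt{SA\Gamma}\;\ell_T^{5/2},\ \ 5H^2\ell_T\sqrt T\Bigr\}.$$

The proof relies on three lemmas. The first splits the advantage into a part of range $1$ and a part carried by the leak.

**Lemma 1** (splitting)**.** *If $L\le P$, then for each $t$ there is a vector $v_t\in[-H,H]^N$ such that*
$$\forall x\in\mathcal X,\qquad\langle x,A_t\rangle=\langle x,r_t\rangle+\langle u^L(x),v_t\rangle-V_{t,1}(s_1).$$

*Proof.* Each row of $P_h-L_h$ is nonnegative and has mass $d^L_h(s,a)$. Hence $(P_h-L_h)V_{t,h+1}=d_h^L\,\rho_h$ for some function $\rho_h:\mathcal S\times\mathcal A\to[0,H]$. For $h<H$, we therefore have $Q_{t,h}=r_{t,h}+d^L_h\rho_h+L_hV_{t,h+1}$, and so
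$$\langle x_h,Q_{t,h}\rangle-\sum_{s'}x_{h+1}(s')V_{t,h+1}(s')=\langle x_h,r_{t,h}\rangle+\langle y_h,\rho_h\rangle-\langle z_h,V_{t,h+1}\rangle .$$
Substitute this equality and $Q_{t,H}=r_{t,H}$ into (2). The vector $v_t$ consists of the $\rho_h$ and the $-V_{t,h+1}$. ∎

The second lemma shows that the leak of $x$ can be large only if the induced policy really visits pairs with large deficits.

**Lemma 2** (leaks are explored)**.** *Let $L\le P$, let $x\in\mathcal X(L)$, and let $\pi$ be induced by $x$. Then*
$$m^L(x)\le H\sum_{h=1}^{H-1}\langle\mu_h^\pi,d_h^L\rangle .$$

*Proof.* Let $\nu_1=x_1=\mu_1^\pi$ and
$$\nu_{h+1}(s',a')=\pi_{h+1}(a'|s')\sum_{s,a}\nu_h(s,a)L_h(s'|s,a).$$
By induction, $\nu_h\le\mu_h^\pi$ because $L\le P$, and $\nu_h\le x_h$ because all the $z_j$ are nonnegative. Moreover, $1-\|\nu_h\|_1=\sum_{j<h}\langle\nu_j,d_j^L\rangle$. Since $d_h^L\le1$,
$$\langle x_h,d_h^L\rangle\le\langle\nu_h,d^L_h\rangle+\|x_h-\nu_h\|_1=\sum_{j\le h}\langle\nu_j,d_j^L\rangle\le\sum_{j=1}^{H-1}\langle\mu_j^\pi,d_j^L\rangle .$$
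Summing over $h$ concludes the proof. ∎

The third lemma gathers standard concentration and counting arguments. It is proved in Appendix A.

**Lemma 3** (estimation)**.** *Let $\overline Y_t=\sum_{h<H}\bigl\langle\mu_h^{\pi_t},(d_h^{L_t})^2\bigr\rangle$. With probability at least $1-\delta$, for all $T\ge1$,*
$$L_T\le P\qquad\text{and}\qquad\sum_{t=1}^T\overline Y_t\le66\,HSA\Gamma\,\ell_T^2 .$$

*Proof of Theorem 1.* We work on the event of Lemma 3. Write $u_t=u^{L_t}(x_t)$ and $m_t=m^{L_t}(x_t)$. Define $Z_0=0$ and
$$Z_t=\max_{x\in\mathcal X(L_t)}\bigl\{F_t(x)+\langle x,A_t\rangle\bigr\}.$$
By fact (c), every $\mu^\pi$ lies in $\mathcal X(L_T)$. The regularizers are nonnegative, so (3) gives $R_T\le Z_T$. We now bound the increments of $Z_t$.

*Step 1: adding $A_t$.* Fix $x\in\mathcal X(L_t)$ and let $u=u^{L_t}(x)$. By (4),
$$F_t(x)\le F_t(x_t)-\sum_{h=1}^HD_{\psi_t}(x_h,x_{t,h})-\beta_t\,\mathrm{KL}(u,u_t). \tag{6}$$
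In particular, these divergences are finite. Since $\langle x_t,A_t\rangle=0$ by (3), Lemma 1 gives
$$\langle x,A_t\rangle=\langle x-x_t,A_t\rangle=\sum_{h=1}^H\langle x_h-x_{t,h},r_{t,h}\rangle+\langle u-u_t,v_t\rangle . \tag{7}$$
By (5), the sum over $h$ is at most $\sum_hD_{\psi_t}(x_h,x_{t,h})+H\varepsilon_t$.

For the last term, we use the Fenchel–Young inequality $cb\le b\ln(b/b')-b+b'e^c$. Together with $e^c-1-c\le c^2$ for $|c|\le1$, it yields $c(b-b')\le\mathrm{KL}(b,b')+b'c^2$. We apply this to each coordinate, with $c=v_{t,i}/\beta_t\in[-1,1]$, and obtain
$$\langle u-u_t,v_t\rangle\le\beta_t\,\mathrm{KL}(u,u_t)+\frac{H^2}{\beta_t}\|u_t\|_1 .$$
When (6) and (7) are added, all divergences cancel. By fact (a),
$$Z_t\le F_t(x_t)+H\varepsilon_t+\frac{2Hm_t}{\sqrt t}. \tag{8}$$

*Step 2: updating the sub-kernel and the regularizers.* Let $t\ge2$. By fact (b), we have $x_t\in\mathcal X(L_{t-1})$ and $u_t\le u^{L_{t-1}}(x_t)$. Since $\Lambda$ is nondecreasing, $\Lambda(u_t)\le\Lambda(u^{L_{t-1}}(x_t))$. Comparing $F_t(x_t)$ with $F_{t-1}(x_t)+\langle x_t,A_{t-1}\rangle\le Z_{t-1}$ thus gives
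$$F_t(x_t)\le Z_{t-1}+H\max(\psi_t-\psi_{t-1})+(\beta_t-\beta_{t-1})\,\Lambda(u_t). \tag{9}$$
This also holds for $t=1$, as $\psi_0=0$ and $\beta_0=0$.

We have $\beta_t-\beta_{t-1}\le H/\sqrt t$. By concavity, $b(1-\ln b)\le b\ln(1/\theta)+\theta$ for all $\theta>0$. The choice $\theta=1/(Nt)$ gives
$$\Lambda(u_t)\le2m_t\ln(Nt)+1/t .$$

*Step 3: summation.* We sum (8) and (9) over $t$, and use $1+\ln(NT)\le\ell_T$ and $\sum_tt^{-3/2}\le3$:
$$R_T\le H\,B_{T,SA}+3H+2H\ell_T\sum_{t=1}^T\frac{m_t}{\sqrt t}. \tag{10}$$
As $m_t\le H$, the last two terms are at most $3H+4H^2\ell_T\sqrt T\le5H^2\ell_T\sqrt T$.

On the other hand, Lemma 2 and the Cauchy–Schwarz inequality give $m_t^2\le H^3\,\overline Y_t$. By Cauchy–Schwarz again, together with $\sum_{t\le T}1/t\le\ell_T$ and Lemma 3,
$$\sum_{t=1}^T\frac{m_t}{\sqrt t}\le\Bigl(\ell_T\,H^3\sum_{t=1}^T\overline Y_t\Bigr)^{1/2}\le\sqrt{66}\,H^2\sqrt{SA\Gamma}\,\ell_T^{3/2}.$$
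Substituting into (10) concludes the proof, since $2\sqrt{66}\le16.25$ and $3H\le0.75H^3$. ∎

### 3.3 Comments

The learner observes neither $r_t$ nor $v_t$, and Lemma 1 is used only in the analysis. No exploration phase is needed either. The term $\beta_t\Lambda$ favors leaks, and by Lemma 2 a large leak produces the samples that reduce it.

With Example 1, and up to logarithmic factors, Theorem 1 is never worse than (1). It improves on (1) once $T\gtrsim H^2SA\Gamma$, and on the rate $H^{3/2}\sqrt T$ once $T\gtrsim H^3SA\Gamma$. Its leading term dominates once $T\gtrsim H^4SA\Gamma$.

**Remark 1.** For small $T$, or for $S$ exponential in $H$, the rate $H^{3/2}\sqrt{T\ln A}$ of Schlisselberg et al. (2026) remains preferable. Their strategy uses the kernels. Appendix B checks that the same rate, in the form $2H^{3/2}\sqrt{T\ln A}$, is also available from the oracle alone. A learner who knows $T$ may therefore use whichever strategy has the smaller bound, with $\Gamma$ bounded by $S$.

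## 4 The special case of exponential weights: a sharp constant

**Contributions of this section.** *We specialize Theorem 1 to the entropic regularizer and show that the leading term is optimal, including its constant.*

**Corollary 1.** *Given $T$, Coupled Adv2 with the constant regularizer of Example 1 satisfies, with probability at least $1-\delta$,*
$$R_T\le H\sqrt{\frac{T\ln(SA)}2}+17H^3\sqrt{SA\Gamma}\;\ell_T^{5/2}.$$

As $R_T\le HT$, the choice $\delta=1/T$ gives the same bound on $\mathbb E[R_T]$, up to an extra term $H$.

The lower bound below uses the tree construction of Schlisselberg et al. (2026), in which we keep track of the constant. Let $\gamma_K$ be the expected maximum of $K$ independent standard Gaussian variables. Recall that $\gamma_K\sim\sqrt{2\ln K}$ as $K\to\infty$.

**Proposition 1.** *Let $0\le k<H$ be an integer and let $K=A\min\{S,A^k\}$. There are deterministic kernels such that, for any strategy, some reward sequence fixed in advance gives*
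$$\mathbb E[R_T]\ge(H-k)\Bigl(\frac{\gamma_K}2-o(1)\Bigr)\sqrt T\qquad\text{as }T\to\infty.$$
*This holds even if the strategy knows the kernels and observes the $r_t$.*

*Proof.* Number the states and the actions from $0$, with $s_1=0$. At stages $h\le k$, action $a$ leads from $s$ to $As+a$ modulo $S$. At later stages, the state does not change. Exactly $K$ pairs $(s,a)$ are then reachable at stage $k+1$, and each of them can be repeated until stage $H$.

Let $r_{t,h}=0$ for $h\le k$ and $r_{t,h}=g_t$ for $h>k$, where the $g_t(s,a)$ are independent Bernoulli variables with parameter $1/2$. The learner's expected value is $(H-k)/2$ in each episode. Hence the expected regret equals
$$(H-k)\ \mathbb E\Bigl[\max_{(s,a)}\sum_{t=1}^T\bigl(g_t(s,a)-\tfrac12\bigr)\Bigr],$$
where the maximum is over the $K$ reachable pairs. By the central limit theorem and uniform integrability, the expectation is equivalent to $\gamma_K\sqrt T/2$. Some realization of the rewards achieves at least the average regret. ∎

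Take $k=\lceil\log_AS\rceil$, so that $K=SA$. The ratio between the leading terms of Corollary 1 and Proposition 1 then tends to $1$ when $SA\to\infty$ and $k/H\to0$.

Taking instead $k=\lfloor H/2\rfloor$, and using Remark 1, we find that for all $H,S,A$ and all large enough $T$, the minimax regret under Oracle 1 is of order
$$H\sqrt{T\min\{\ln(SA),\,H\ln A\}}.$$

## 5 Extension 1: Optimality in every MDP

**Contributions of this section.** *Section 4 deals with the worst kernels. We now show that a single strategy has the optimal leading term for all kernels at once. The tool is a black-box reduction to the case of known kernels.*

Consider the game in which a learner who knows $P$ picks $x_t\in\mathcal M(P)$ as a deterministic function of $r_1,\dots,r_{t-1}$. Its minimax regret is
$$R_T^\star(P)=\inf_{\text{strategies}}\ \sup_{r_1,\dots,r_T}\ \max_{\mu\in\mathcal M(P)}\sum_{t=1}^T\langle\mu-x_t,r_t\rangle .$$
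This quantity is nondecreasing in $T$, as one sees by appending null rewards. It is $O(\sqrt T)$ by (1), since such a learner can compute the answers of the oracle.

**Theorem 2.** *In the setting of Section 2, with suprema taken over reward sequences fixed in advance:*

1. *Every strategy satisfies $\sup\mathbb E[R_T]\ge R_T^\star(P)$ for every $P$.*
2. *There is a strategy, which knows $T$ but not $P$, such that for every $P$, as $T\to\infty$,*
$$\sup\mathbb E[R_T]\le R_T^\star(P)+O\bigl(T^{1/3}\ln T\bigr).$$

The remainder may depend on $P$, and we make no claim about the running time of this strategy.

Call a triple $(h,s,a)$ *$P'$-reachable* if some element of $\mathcal M(P')$ gives it positive mass. We write $P\succeq_\epsilon P'$ if $P_h(\cdot|s,a)\ge(1-\epsilon)P'_h(\cdot|s,a)$ for all $P'$-reachable triples with $h<H$. The reduction below adds up the outputs of two learners, a device borrowed from Cutkosky (2019).

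**Lemma 4** (transfer)**.** *Let $\lambda=\epsilon H\in(0,1]$. Let $\varphi$ be a strategy for the game on $\mathcal M(P')$ with regret at most $U$ over $T$ rounds. From $\varphi$, $P'$ and $\epsilon$, one can build a deterministic strategy that uses only Oracle 1 and satisfies, whenever $P\succeq_\epsilon P'$,*
$$R_T\le(1+\lambda)\,U+2\lambda H^2\sqrt{T\ln(SA)}.$$

*Proof.* Let $r'_{t,h}=Q_{t,h}-P'_hV_{t,h+1}$, with $r'_{t,H}=Q_{t,H}$. Feed $\varphi$ with $(r'_t+\lambda)/(1+2\lambda)$, clipped to $[0,1]$, and denote its outputs by $x'_t$. For each $h$, let $w_{t,h}$ be the outputs of exponential weights on $\mathcal S\times\mathcal A$ fed with $(A_{t,h}+H)/(2H)$. Play the policy induced by
$$x_t=(1-\lambda)x'_t+\lambda w_t.$$

On a $P'$-reachable row, $P_h=(1-\epsilon)P'_h+\epsilon P''_h$ for some distribution $P''_h$. There, $|r'_{t,h}-r_{t,h}|=\epsilon\,|(P''_h-P'_h)V_{t,h+1}|\le\lambda$. Clipping therefore affects only triples on which all elements of $\mathcal M(P')$ vanish. By (2), we have $\langle x,A_t\rangle=\langle x,r'_t\rangle-V_{t,1}(s_1)$ for $x\in\mathcal M(P')$. Hence, for all $\mu'\in\mathcal M(P')$,
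$$\sum_{t=1}^T\langle\mu'-x'_t,A_t\rangle\le(1+2\lambda)\,U .$$

Now fix $\pi$, and let $\mu'$ be its occupancy measure under $P'$. By induction on $h$, we have $\mu^\pi_h\ge(1-\epsilon)^{h-1}\mu'_h\ge(1-\lambda)\mu'_h$. Thus $\mu^\pi=(1-\lambda)\mu'+\lambda\nu$ for some $\nu\in\mathcal P(\mathcal S\times\mathcal A)^H$. By (3), the regret with respect to $\pi$ equals
$$\sum_{t=1}^T\langle\mu^\pi-x_t,A_t\rangle=(1-\lambda)\sum_{t=1}^T\langle\mu'-x'_t,A_t\rangle+\lambda\sum_{h=1}^H\sum_{t=1}^T\langle\nu_h-w_{t,h},A_{t,h}\rangle .$$
The first term is at most $(1-\lambda)(1+2\lambda)U\le(1+\lambda)U$. In the second term, each of the $H$ inner sums is at most $2H\sqrt{T\ln(SA)}$ by Example 1. ∎

*Proof of Theorem 2.* For the first part, let the realized rewards equal their means. Then $x_t=\mathbb E[\mu^{\pi_t}]$ lies in $\mathcal M(P)$ and is a function of $r_1,\dots,r_{t-1}$. This defines a strategy in the game above, whose regret is $\mathbb E[R_T]$.

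For the second part, let $n=\lceil T^{1/3}\rceil$ and $\epsilon=T^{-1/6}\ln T$. We may assume that $T$ is large enough for $n<T$ and $\lambda=\epsilon H\le1$ to hold. Play the uniform policy for $n$ episodes, and form the empirical kernels $\widehat P$, with uniform rows for unvisited triples. Then apply Lemma 4 with $P'=\widehat P$ and a strategy $\varphi$ whose regret is at most $R^\star_{T-n}(\widehat P)+1$.

Let $p_{\min}$ be the smallest positive probability of a transition $(h,s,a,s')$ under the uniform policy. By the multiplicative Chernoff bound, all transition counts lie within factors $1\pm\epsilon/2$ of their expectations, except with probability at most
$$2HS^2A\exp\bigl(-n\epsilon^2p_{\min}/12\bigr)=o(1/T).$$
The uniform policy gives positive mass to every $P$-reachable triple, and $(1-\epsilon/2)/(1+\epsilon/2)\ge1-\epsilon$. On the good event, we therefore have $P\ge(1-\epsilon)\widehat P$ and $\widehat P\ge(1-\epsilon)P$ on all $P$-reachable rows. The two kernels then have the same reachable triples, so that $P\succeq_\epsilon\widehat P$ and $\widehat P\succeq_\epsilon P$.

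Let $\Delta=2\lambda H^2\sqrt{T\ln(SA)}$. The first relation and Lemma 4 give
$$R_T\le Hn+(1+\lambda)\bigl(R^\star_{T-n}(\widehat P)+1\bigr)+\Delta .$$
A learner in the game on $\mathcal M(\widehat P)$ can simulate Oracle 1 for the kernels $\widehat P$. The second relation and Lemma 4, with the roles of the kernels exchanged, thus give
$$R^\star_{T-n}(\widehat P)\le(1+\lambda)\bigl(R^\star_T(P)+1\bigr)+\Delta .$$
Finally, $Hn$, $\Delta$ and $\lambda R_T^\star(P)$ are all $O(T^{1/3}\ln T)$, and the bad event contributes $o(1)$ to the expected regret. ∎

## 6 Extension 2: Learning from value functions only

**Contributions of this section.** *Adv2 is deterministic and never looks at the trajectories. We obtain a leading term linear in $H$ under the same restrictions when transitions are sparse. The dependence on $S$ and $A$ is then logarithmic in all terms.*

Assume that $\Gamma$, or an upper bound on it, is known. Let $\mathcal G$ be the set of distributions on $\mathcal S$ with at most $\Gamma$ nonzero entries, all of them multiples of $1/H^2$. Each element is described by a list of $\Gamma$ pairs (state, weight), repetitions being allowed. Therefore
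$$\kappa:=\ln\bigl(SA\,|\mathcal G|\bigr)\le\ln(SA)+\Gamma\ln(SH^2).$$

As in Jaksch et al. (2010), we treat candidate transitions as actions. The lifted MDP has actions $(a,p)\in\mathcal A\times\mathcal G$, and draws the next state from $p$. Its polytope $\overline{\mathcal M}$ of occupancy measures is known. From the oracle, the learner computes
$$\overline r_{t,h}(s,a,p)=Q_{t,h}(s,a)-\langle p,V_{t,h+1}\rangle\in[-H,H].$$
We use a projected form of the Prod update of Cesa-Bianchi et al. (2007). Starting from the constant vector $\widetilde q_1=e^{-\kappa}$, let
$$q_t=\operatorname*{argmin}_{q\in\overline{\mathcal M}}\mathrm{KL}(q,\widetilde q_t),\qquad\widetilde q_{t+1}=q_t\,(1+\eta\,\overline r_t). \tag{11}$$
The learner plays the policy induced by the marginal $x_t$ of $q_t$ on the triples $(h,s,a)$. The program in (11) has polynomial size for fixed $\Gamma$.

**Theorem 3.** *With $\eta=\min\bigl\{1/(2H),\sqrt{4\kappa/(5T)}\bigr\}$, the strategy (11) satisfies, for all reward sequences,*
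$$R_T\le H\sqrt{5\kappa T}+2H^2\kappa .$$

*Proof.* Fix $\pi$. We lift it by Maurey's sampling argument. For $h<H$, let $\widehat p_{h,s,a}\in\mathcal G$ be the empirical distribution of $H^2$ independent draws from $P_h(\cdot|s,a)$. For $h=H$, let it be any fixed element of $\mathcal G$. Set
$$q^\star_h(s,a,p)=\mu^\pi_h(s,a)\ \mathbb P(\widehat p_{h,s,a}=p).$$
For $h<H$, the expectation of $\widehat p_{h,s,a}$ is $P_h(\cdot|s,a)$, so $q^\star\in\overline{\mathcal M}$. With $Q_t$ and $V_t$ held fixed, the variable $\overline r_{t,h}(s,a,\widehat p_{h,s,a})$ has mean $r_{t,h}(s,a)\in[0,1]$ and variance at most $(H^2/4)/H^2$. Hence
$$\langle q^\star,\overline r_t^{\,2}\rangle\le5H/4 .$$
By (2), any $q\in\overline{\mathcal M}$ with marginal $x$ satisfies $\langle q,\overline r_t\rangle=\langle x,A_t\rangle+V_{t,1}(s_1)$. Together with (3), this gives
$$\langle q^\star-q_t,\overline r_t\rangle=\langle\mu^\pi-\mu^{\pi_t},r_t\rangle .$$

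We now track the divergence from $q^\star$, starting with $\mathrm{KL}(q^\star,\widetilde q_1)\le H\kappa$. Applying (4) to $-\mathrm{KL}(\cdot,\widetilde q_t)$, on the part of $\overline{\mathcal M}$ where it is finite, gives $\mathrm{KL}(q^\star,q_t)\le\mathrm{KL}(q^\star,\widetilde q_t)$. Since $\ln(1+c)\ge c-c^2$ for $|c|\le1/2$,
$$\mathrm{KL}(q^\star,\widetilde q_{t+1})-\mathrm{KL}(q^\star,q_t)=\eta\langle q_t,\overline r_t\rangle-\langle q^\star,\ln(1+\eta\overline r_t)\rangle\le-\eta\langle q^\star-q_t,\overline r_t\rangle+\tfrac54\eta^2H .$$
By induction, all these divergences are finite. Summing over $t$ yields $R_T\le H\kappa/\eta+\frac54\eta HT$, and the choice of $\eta$ concludes the proof. ∎

For deterministic kernels, $|\mathcal G|=S$ and $\kappa\le2\ln(SA)$. Theorem 3 then gives $R_T=O(H\sqrt{T\ln(SA)})$ as soon as $T\ge H^2\ln(SA)$. By Proposition 1, this order is optimal for large $T$ when $S\le A^{\lfloor H/2\rfloor}$.

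## 7 Open questions as future research directions

Our results determine the term of order $\sqrt T$ under Oracle 1, but not the lower-order terms. For dense kernels, the additive term of Theorem 1 is $\widetilde O(H^3S\sqrt A)$. We do not know whether it can be made polylogarithmic in $S$, as it is for sparse kernels in Theorem 3. We also do not know whether the leading term of Theorem 1 can be reached by closed-form updates, or with an arbitrary adversarial learner in place of FTRL.

## References

- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.
- Cutkosky, A. (2019). Combining online learning guarantees. *COLT*.
- Domingues, O. D., Ménard, P., Kaufmann, E. and Valko, M. (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*.
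- Even-Dar, E., Kakade, S. and Mansour, Y. (2009). Online Markov decision processes. *Mathematics of Operations Research*.
- Jaksch, T., Ortner, R. and Auer, P. (2010). Near-optimal regret bounds for reinforcement learning. *JMLR*.
- Jin, T., Liu, J., Rouyer, C., Chang, W., Wei, C.-Y. and Luo, H. (2023). No-regret online reinforcement learning with adversarial losses and transitions. *NeurIPS*.
- Jonckheere, M., Mignacco, C. and Stoltz, G. (2025). Policy optimization via Adv2: adversarial learning on advantage functions. *TMLR*. arXiv:2310.16473.
- Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Li, M. and Tsuchiya, T. (2026a). Closing the horizon gap in policy optimization for adversarial MDPs. arXiv:2610.12362.
- Li, M. and Tsuchiya, T. (2026b). Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511.
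- Orseau, L., Lattimore, T. and Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*.
- Rosenberg, A. and Mansour, Y. (2019). Online convex optimization in adversarial Markov decision processes. *ICML*.
- Schlisselberg, O., Cohen, A. and Mansour, Y. (2026). Improved regret via variance-aware policy optimization in adversarial MDPs. arXiv:2611.17469.
- Shani, L., Efroni, Y., Rosenberg, A. and Mannor, S. (2020). Optimistic policy optimization with bandit feedback. *ICML*.
- Tiapkin, D., Chzhen, E. and Stoltz, G. (2025). Narrowing the gap between adversarial and stochastic MDPs via policy optimization. *AISTATS*.
- Zhang, M. (2026). B²OMD: near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473.
- Zimin, A. and Neu, G. (2013). Online learning in episodic Markovian decision processes by relative entropy policy search. *NeurIPS*.

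## Appendix A. Proof of Lemma 3 (estimation of the kernels)

**Validity and accuracy of the sub-kernels.** The successors observed at the visits of $(h,s,a)$ may be realized as the first terms of an i.i.d. sequence with distribution $P_h(\cdot|s,a)$. Fix $s'$, let $p=P_h(s'|s,a)$, and let $\widehat p_n$ be the frequency of $s'$ among the first $n$ terms.

The Kullback–Leibler divergence between Bernoulli distributions with parameters $q$ and $p$ is at least $(\sqrt q-\sqrt p)^2$. With $c_n=\sqrt{\ell_n/n}$, Chernoff's bound thus gives
$$\mathbb P\bigl(|\sqrt{\widehat p_n}-\sqrt p\,|>c_n\bigr)\le2e^{-\ell_n}.$$
The sum of these probabilities over $h,s,a,s'$ and $n\ge1$ is at most $(\delta/4)\sum_nn^{-2}\le\delta/2$. Outside the union of these events,
$$p\ \ge\ \bigl(\sqrt{\widehat p_n}-c_n\bigr)_+^2\ \ge\ \bigl(\sqrt p-2c_n\bigr)_+^2\ \ge\ p-4c_n\sqrt p .$$
By induction, every row proposed in Box A is then accepted, and $L_t\le P$ for all $t$.

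Since $\sum_{s'}\sqrt{P_h(s'|s,a)}\le\sqrt\Gamma$, a triple visited $n\ge1$ times has a deficit of at most $4c_n\sqrt\Gamma$. Hence, after $n\in\{0,\dots,T\}$ visits, its squared deficit is at most $32\Gamma\ell_T/(n+1)$.

**Counting.** Let $Y_t=\sum_{h<H}d_h^{L_t}(s_{t,h},a_{t,h})^2\in[0,H]$. Grouping the terms by triples gives, for all $T$,
$$\sum_{t=1}^TY_t\le32\,HSA\Gamma\,\ell_T\,(1+\ln T)\le32\,HSA\Gamma\,\ell_T^2 .$$
The conditional expectation of $Y_t$ given the past is $\overline Y_t$. Since $e^{-b}\le1-b/2$ on $[0,1]$, the process
$$\exp\Bigl(\frac1H\sum_{t=1}^T\bigl(\overline Y_t/2-Y_t\bigr)\Bigr)$$
is a nonnegative supermartingale started at $1$. By Ville's inequality, with probability at least $1-\delta/2$, for all $T$,
$$\sum_{t=1}^T\overline Y_t\le2\sum_{t=1}^TY_t+2H\ln(2/\delta).$$
We conclude by a union bound, as $\ln(2/\delta)\le\ell_T^2$. ∎

## Appendix B. Proof of the bound in Remark 1

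Start from the uniform policy and use the following update, of the Soft-Bayes type (Orseau et al., 2017):
$$\pi_{t+1,h}(a|s)=\pi_{t,h}(a|s)\,\frac{1+\eta Q_{t,h}(s,a)}{1+\eta V_{t,h}(s)} .$$
These weights sum to $1$ over $a$. With $f(v)=\ln(1+\eta v)$, telescoping gives, for all $(h,s,a)$,
$$\sum_{t=1}^T\bigl(f(Q_{t,h}(s,a))-f(V_{t,h}(s))\bigr)\le\ln A. \tag{12}$$
We have $f'\ge\eta/(1+\eta H)$ on $[0,H]$. By Jensen's inequality,
$$f(Q_{t,h})\ge\frac{\eta\,r_{t,h}}{1+\eta H}+f(P_hV_{t,h+1})\ge\frac{\eta\,r_{t,h}}{1+\eta H}+P_hf(V_{t,h+1}),$$
where the terms involving $V_{t,H+1}$ are null. We weight (12) by $\mu^\pi_h(s,a)$ and sum over $(h,s,a)$. The terms $f(V_{t,h})$ telescope over $h$, and $f(v)\le\eta v$ leads to
$$\sum_{t=1}^T\Bigl(\frac{\langle\mu^\pi,r_t\rangle}{1+\eta H}-V_{t,1}(s_1)\Bigr)\le\frac{H\ln A}{\eta}.$$
As $\langle\mu^\pi,r_t\rangle\le H$, we get $R_T\le H\ln(A)/\eta+\eta H^2T$. This equals $2H^{3/2}\sqrt{T\ln A}$ for $\eta=\sqrt{\ln(A)/(HT)}$. ∎
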